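# When Do the Receivers Need the Erasure Pattern? Very Weak and Symmetric Linear Deterministic Interference Channels with Intermittent Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user linear deterministic interference channel with intermittent feedback in the model of Zaidi, where both encoders learn the past feedback erasures and the receivers are not told them. We first determine the capacity region under very weak interference, $n_{12}+n_{21}\le\min(n_{11},n_{22})$, for all feedback probabilities $p_1,p_2$ and any correlation between the two links. In the optimal scheme, one encoder compresses its own signal together with the erasure pattern, and aligns the resulting bin index with the interference at its own receiver. Next, for every symmetric channel, with direct gain $n$ and cross gain $m$, we decide when the capacity region equals the one found by Karakus, Wang and Diggavi for informed receivers. With $\beta=\min\{m,(n-m)^+\}$, this happens if and only if $\beta=0$ or $h(p_k)\le(1-p_k)\beta$ for $k=1,2$. In both classes of channels the sum capacity is unaffected.

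## I. Introduction

Deterministic models supply many of the exact results known for the interference channel (IC). El Gamal and Costa [2] found the capacity region of the injective deterministic IC, which includes the linear deterministic model of [3]. Suh and Tse [4] found the region with perfect feedback. The linear model has also been solved with rate-limited feedback [5] and with feedback of the top levels only [6].

Karakus, Wang and Diggavi [7], [8] solved the linear model with *intermittent* feedback, in which each fed-back symbol is erased at random. Their encoders forward the interference that they happen to overhear. The receivers can use it because they know the erasure pattern [8, Sec. II]. Cooperative binning [9] likewise assumes that the decoder knows the states. Zaidi [1] extended intermittent feedback to injective channels and quoted the region of [7] for the linear special case. In the model of [1], however, both encoders are told the pattern, and each receiver decodes from its channel output alone. A forwarded symbol then arrives with no indication of the time at which it was overheard. We ask whether this changes the capacity region of the linear channel, and if so, what the region becomes.

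We first give a single-letter capacity region for all linear channels with $n_{12}+n_{21}\le\min(n_{11},n_{22})$. To our knowledge, no exact region was known for uninformed receivers in a regime where intermittent feedback is useful. The closest results concern networks with a single message: the modulo-sum relay channel of Aleksic, Razaghi and Yu [10] and the diamond channel of Kang and Ulukus [11]. There too a relay must describe a noisy copy of a signal, but the signal cannot adapt to the relay's noise, as it can here.

Next, for all symmetric channels, we give a necessary and sufficient condition for the region of [7] to survive. Sufficiently rare feedback and perfect feedback cause no loss. When $0<m<n$, frequent but imperfect feedback always does, and we compute the loss at the corner points. We do not determine the whole region for $n/2<m<n$ when the condition fails, or for asymmetric channels outside the very weak regime.

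## II. Problem Setup

Logarithms are to base 2, $h$ is the binary entropy function, and $\bar p=1-p$. The channel is
$$Y_3=\mathbf H_{11}X_1+\mathbf H_{12}X_2,\qquad Y_4=\mathbf H_{22}X_2+\mathbf H_{21}X_1$$
over $\mathbb F_2^q$, where $q=\max n_{kl}$, $\mathbf H_{kl}=\mathbf H^{q-n_{kl}}$, and $\mathbf H$ is the down-shift matrix. Coordinates are called levels and are counted from the top. When vectors of different lengths are added, the shorter is padded with zeros on top.

Put $c_1=n_{21}$, $c_2=n_{12}$ and $a_k=(n_{kk}-c_k)^+$. The interference $T_k$ caused by Encoder $k$ consists of the top $c_k$ levels of $X_k$.

The state pairs $\mathbf S_i=(S_{1,i},S_{2,i})\in\{0,1\}^2$ are i.i.d. over time and independent of the messages. They have an arbitrary joint law with $\Pr(S_k=1)=p_k$. Encoder $k$ receives $Y_{k+2}$ when $S_k=1$. Equivalently, Encoder 1 observes $\tilde T_2$, which equals $T_2$ if $S_1=1$ and the erasure symbol $*$ otherwise. Encoder 2 observes $\tilde T_1$, defined in the same way from $T_1$ and $S_2$.

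**Definition 1.** A code of length $N$ has independent uniform messages $W_k\in[1:2^{NR_k}]$ and encoders
$$X_{1,i}=\phi_{1,i}(W_1,\mathbf S^{i-1},\tilde T_2^{i-1}),\qquad X_{2,i}=\phi_{2,i}(W_2,\mathbf S^{i-1},\tilde T_1^{i-1}).$$
Decoder $k$ estimates $W_k$ from $Y_{k+2}^N$ alone. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with arbitrarily small error probability.

For $\{k,l\}=\{1,2\}$, put $g_k=\max(n_{kk},c_l)$ and $e_k=\max(a_k,c_l)+p_k\min(a_k,c_l)$. Let $\mathcal C_{\rm KWD}$ be the set of nonnegative pairs that satisfy, for both choices of $(k,l)$,
$$\begin{aligned}R_k&\le\min\{g_k,\ n_{kk}+p_l(c_k-n_{kk})^+\},\\ R_k+R_l&\le\min\{g_k+a_l,\ e_k+e_l\},\\ 2R_k+R_l&\le g_k+a_k+e_l.\end{aligned}\tag{1}$$
This is the capacity region with informed receivers [8, Thm. 3.1]. Its converse holds even if all terminals know the states [7, Remark 5.1]. Hence $\mathcal C\subseteq\mathcal C_{\rm KWD}$.

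We use the support, covering, packing and Markov lemmas in the forms given in [18].

## III. Very Weak Interference

### A. Capacity Region

Assume that
$$n_{12}+n_{21}\le\min(n_{11},n_{22}).\tag{2}$$
After unused levels are discarded, $X_k=(T_k,A_k)$ with $A_k\in\mathbb F_2^{a_k}$, and
$$Y_3=(T_1,\ A_1+T_2),\qquad Y_4=(T_2,\ A_2+T_1).\tag{3}$$

For an integer $c\ge0$ and $p\in[0,1]$, consider finite random variables with law
$$P_Q\,P_{T|Q}\,P_S\,P_{V|Q,T,S},\qquad T\in\mathbb F_2^c,\quad S\sim{\rm Bern}(p).\tag{4}$$
Let $\tilde T=T$ if $S=1$ and $\tilde T=*$ otherwise. Put
$$\tau=H(T|Q),\quad\mu=I(V;T,S|Q),\quad\nu=H(T|V,Q),\quad\eta=H(T|V,\tilde T,Q).$$
Let $\mathcal G(c,p)$ be the set of triples $(\tau,\mu,\nu)$ obtained from laws (4) that satisfy
$$\eta\ge\tau-pc,\qquad\text{or equivalently}\qquad I(V;T|\tilde T,Q)\le p(c-\tau).\tag{5}$$
The two forms are equivalent because $H(T|\tilde T,Q)=\bar p\tau$.

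Define $\mathcal R$ as the set of nonnegative pairs $(R_1,R_2)$ such that
$$\begin{aligned}R_1&\le a_1+\tau_1-\nu_2,&\qquad\tau_1+\mu_2&\le c_1,\\R_2&\le a_2+\tau_2-\nu_1,&\tau_2+\mu_1&\le c_2\end{aligned}\tag{6}$$
for some $(\tau_1,\mu_1,\nu_1)\in\mathcal G(c_1,p_2)$ and $(\tau_2,\mu_2,\nu_2)\in\mathcal G(c_2,p_1)$.

**Theorem 1.** Under (2), $\mathcal C=\mathcal R$ for every joint law of $(S_1,S_2)$. In (4) it suffices to take $|\mathcal Q|\le5$ and $|\mathcal V|\le2^{c+1}+2$.

**Proof:** Achievability is proved in Section V and the converse in Section VI.

### B. Comments

*Remark 1.* In (6), $\tau_1$ is the rate of fresh information in $T_1$. Decoder 2 receives a description $V$ of this interference at rate $\mu_1$, and is left with uncertainty $\nu_1$. Of the description rate, $\mu_1-(\tau_1-\nu_1)=I(V;S|T,Q)$ bits are spent on the erasure pattern.

The description may depend on erased symbols, so Encoder 1 chooses it. Condition (5) says that its Wyner–Ziv bin index [14] can reach Encoder 2 through the redundancy left in $T_1$. A source that knows its relay's observation is also exploited in [13], and constraints like (5) appear in the relay converse of [12].

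*Remark 2.* The bin index depends on the pattern, so it is noise for Decoder 1. Yet (6) charges Decoder 1 nothing for it. The reason is that Encoder 1 also adds the index to the interference at its own receiver, using the linear code of Encoder 2. Decoder 1 then needs only the sum of the index and the interfering message. This step combines the decoding of sums [16] with interference neutralization [15], and it is what makes the scheme meet the converse.

*Remark 3.* Under (2) the sum capacity is that of $\mathcal C_{\rm KWD}$. Indeed, the triples $(t,t,0)$ of Lemma 1 below achieve
$$R_1+R_2=a_1+a_2+\min\{c_1,\ c_2,\ p_2c_1+p_1c_2\},$$
which is the sum bound in (1).

## IV. Symmetric Channels

### A. The Threshold

Let $n_{11}=n_{22}=n$ and $n_{12}=n_{21}=m$, and put $\beta=\min\{m,(n-m)^+\}$. For $\beta\ge1$, let $T$ be uniform on $\mathbb F_2^\beta$, let $\tilde T$ be as in (4), and define
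$$\Lambda(\beta,p)=\min\{H(T|U):\ U\leftrightarrow\tilde T\leftrightarrow T,\ \ I(U;\tilde T)\le\beta\}.$$
This is a value of the Witsenhausen–Wyner, or information bottleneck, function [17] of the erasure channel.

**Theorem 2.** For every symmetric channel and every joint law of $(S_1,S_2)$, the following hold.

(a) $\mathcal C=\mathcal C_{\rm KWD}$ if and only if $\beta=0$ or
$$h(p_k)\le(1-p_k)\beta,\qquad k=1,2.\tag{7}$$

(b) The two regions have the same maximal sum rate.

(c) If $\beta\ge1$, then
$$\max\{R_2:(n,R_2)\in\mathcal C\}=n-m-\Lambda(\beta,p_2).$$
Moreover, as $\epsilon\to0$,
$$\Lambda(\beta,1-\epsilon)=(1+o(1))(1-2^{-\beta})\,\epsilon\log(1/\epsilon).\tag{8}$$

**Proof:** See Section VII.

### B. Comments

*Remark 4.* The ratio $h(p)/(1-p)$ has derivative $-\log p/(1-p)^2>0$. So for $\beta\ge1$ there is a loss exactly when some $p_k$ lies in an interval $(p^*_\beta,1)$. The first values are $p_1^*\approx0.227$, $p_2^*=1/2$ and $p_3^*\approx0.711$.

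With informed receivers, the corner rate in (c) is $n-m-\bar p_2\beta$. Erasures of probability $\epsilon$ therefore cost $\beta\epsilon$ in that model, and order $\epsilon\log(1/\epsilon)$ in this one.

*Remark 5.* Take $(n,m)=(2,1)$ and $p_1=0$. With uniform inputs, $R_{10}=1$ and $R_{20}=0$, the inner bound of [1, Thm. 2] contains $(2,p_2)$. By Theorem 2(c) and Lemma 3 below, this pair is not achievable when $h(p_2)>1-p_2$. That inner bound therefore does not hold as stated for uninformed receivers.

## V. Proof of Achievability (Theorem 1)

**Lemma 1.** The set of quadruples $(\tau,\mu,\nu,\eta)$ generated by (4) is convex and compact, and the alphabet sizes in Theorem 1 suffice to generate it. Hence $\mathcal G(c,p)$ is convex and compact. Every triple in $\mathcal G(c,p)$ satisfies $0\le\tau-\nu\le\min(\mu,pc)$. Also $(t,t,0)\in\mathcal G(c,p)$ for $0\le t\le pc$.

**Proof:** Time sharing can be absorbed into $Q$. For each value of $Q$, apply the support lemma to $V$, preserving the law of $(T,S)$ and the entropies $H(T,S|V)$, $H(T|V)$ and $H(T|V,\tilde T)$. Carathéodory's theorem then bounds $|\mathcal Q|$, and compactness follows.

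Next, $\tau-\nu=I(V;T|Q)\le\mu$, and $\nu\ge\eta\ge\tau-pc$. For the last claim, take $Q$ constant, $H(T)=t$ and $V=T$. ∎

The next proposition has a parameter $d$ that is needed in Section VII. Theorem 1 uses only $d=0$.

**Proposition 1.** Let $a_1\ge c_2$, $a_2\ge c_1$ and $0\le d\le\min(c_1,c_2)$. Modify (3) by deleting the lowest $d$ levels of the first component of each output, while the encoders still observe $\tilde T_1$ and $\tilde T_2$ in full. Let $(\tau,\mu,\nu)\in\mathcal G(c_1,p_2)$ be generated by a $T$ whose lowest $d$ levels are zero. If
$$0\le t\le p_1c_2,\qquad\tau+t\le c_1-d,\qquad\mu+t\le c_2-d,\tag{9}$$
then $(a_1+\tau,\ a_2+t-\nu)$ lies in the capacity region.

To deduce achievability in Theorem 1, take triples satisfying (6). By symmetry assume $\nu_2\le\nu_1$. Mix triple $k$ with $(\tau_k-\nu_k,\tau_k-\nu_k,0)$ so that $\tau_k$ and $\nu_k$ both drop by the original $\nu_2$. By Lemma 1 this is allowed and does not increase $\mu_k$. The rate bounds in (6) are unchanged. The second triple becomes $(t,t,0)$ with $t\le p_1c_2$, so Proposition 1 applies.

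**Proof of Proposition 1:** If $c_1=d$, then $\tau=\nu=t=0$ and the claim is trivial. If $\mu=0$ or $p_2=0$, then $\nu=\tau$ by Lemma 1; we then take $V$ constant and omit the indices $j$ and $\ell$ below. Messages of rate zero are also omitted, together with the conditions that concern them.

By time sharing with the zero triple and scaling $t$, at an arbitrarily small cost in rate, we may assume that (5) and the upper bounds in (9) are strict. Put $\kappa=I(V;T|\tilde T,Q)$, so that $\mu=\kappa+I(V;\tilde T|Q)$. Choose bin rates with
$$\rho'<p_2(c_1-d-\tau),\qquad\rho''<p_2d,\qquad\rho'+\rho''>\kappa,$$
taking $\rho''=0$ if $d=0$. Then choose $\hat\mu>\mu$ with
$$\hat\mu+t<c_2-d,\qquad\hat\mu-\rho'-\rho''<I(V;\tilde T|Q).\tag{10}$$

We use $B+3$ blocks of length $N$ and count only the messages of the first $B$. In block $b$:

- User 1 has a message $w_{10,b}$ of rate just below $\tau$, and a vector $w_{11,b}$ of $Na_1$ message bits.
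- User 2 has a message $w_{20,b}$ of rate $t$, and a message $w_{22,b}$ of rate just below $a_2-\nu$.

**Codebook Generation:** Draw a sequence $\mathbf q$ i.i.d. from $P_Q$ and reveal it to all terminals. Put $M=N\max(\rho',t)$. For each block, generate the following independently.

1. Codewords $\mathbf u_b(w_{10})$ from $\prod P_{T|Q}$.
2. Codewords $\mathbf v_b(j)$, $j\in[1:2^{N\hat\mu}]$, from $\prod P_{V|Q}$. Give each $j$ a uniform bin index $\ell=(\ell',\ell'')$ with rates $\rho'$ and $\rho''$. Pad $\ell'$ and $w_{20}$ with zeros to vectors in $\mathbb F_2^M$.
3. Uniformly random linear maps $G_{1,b}$ and $G_{2,b}$ on $\mathbb F_2^M$. The first takes values in the top $c_1-d$ levels of a block of $T_1$. The second takes values in all levels of a block of $T_2$.
4. Uniform codewords $\mathbf y_b(\ell'')$ on the lowest $d$ levels of $T_1$, $\mathbf z_b(j)$ on the levels of $T_2$, and $\mathbf x_b(w_{22})$ on the levels of $A_2$.

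**Encoding:** Write $\mathbf u_b=\mathbf u_b(w_{10,b})$. After block $b$, Encoder 1 finds $j_b$ such that $(\mathbf q,\mathbf u_b,S_2[b],\mathbf v_b(j_b))$ is jointly typical. This succeeds with high probability because $\hat\mu>\mu$. Let $\ell_b$ be the bin index of $j_b$, and put
$$f_b=\ell'_{b-1}+w_{20,b}.$$
Indices with $b\le0$ have fixed known values. The inputs in block $b$ are
$$\begin{aligned}T_1[b]&=\mathbf u_b+G_{1,b}f_{b-1}+\mathbf y_b(\ell''_{b-2}),\\A_1[b]&=w_{11,b}+G_{2,b}\ell'_{b-1}+\mathbf z_b(j_{b-3}),\\T_2[b]&=G_{2,b}w_{20,b}+\mathbf z_b(j_{b-3}),\\A_2[b]&=\mathbf x_b(w_{22,b}).\end{aligned}$$
By linearity,
$$A_1[b]+T_2[b]=w_{11,b}+G_{2,b}f_b.\tag{11}$$

**Decoding:** We use the following union bound repeatedly. Suppose that a terminal sees $r$ bits of a codeword plus noise, and that the noise lies in a known set of size $2^s$. Suppose also that each wrong codeword differs from the true one by a uniform vector, independent of the noise and of the set. With $2^k$ candidates, the error probability is then at most $2^{k+s-r}$.

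It suffices to analyze each step with all earlier steps replaced by their correct outcomes. Codebooks of different blocks are independent, so the required independence holds. Below, $\delta>0$ is arbitrarily small. The following steps take place after block $b$.

*Encoder 1* subtracts $\mathbf z_b(j_{b-3})$ from the unerased part of $T_2[b]$. It recovers $w_{20,b}$ because $t<p_1c_2$. It now knows $f_b$.

*Encoder 2* subtracts $G_{1,b}w_{20,b-1}$ from the unerased part of $T_1[b]$. With high probability, the erased version $\tilde{\mathbf u}_b$ of $\mathbf u_b$ lies in a set of size $2^{N(p_2\tau+\delta)}$ determined by $\mathbf q$ and $S_2[b]$. Since $\rho'+p_2\tau<p_2(c_1-d)$, the top levels yield $\ell'_{b-2}$ and hence $\tilde{\mathbf u}_b$. The lowest $d$ levels yield $\ell''_{b-2}$.

Encoder 2 then searches bin $\ell_{b-2}$ for a codeword jointly typical with $(\mathbf q,\tilde{\mathbf u}_{b-2})$. The true codeword qualifies, because $\tilde T$ is a function of $(T,S)$. By (10) and the usual Wyner–Ziv analysis, no other codeword does, with high probability. So Encoder 2 knows $j_{b-2}$, as block $b+1$ requires.

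*Decoder 1* sees $\mathbf u_b+G_{1,b}f_{b-1}$, where $\mathbf u_b$ lies in a typical set of size $2^{N(\tau+\delta)}$. Since $\max(\rho',t)+\tau<c_1-d$, it recovers $f_{b-1}$ and $\mathbf u_b$. The latter identifies $w_{10,b}$, whose rate is below $H(T|Q)$. It then reads $w_{11,b-1}$ from (11).

*Decoder 2* recovers $(w_{20,b},j_{b-3})$ from the top $c_2-d$ levels of $T_2[b]$, by (10). It now knows every index in $T_1[b-3]$ except $w_{10,b-3}$. It can therefore compute $\mathbf x_{b-3}(w_{22,b-3})+\mathbf u_{b-3}$. Given $\mathbf q$ and $\mathbf v_{b-3}(j_{b-3})$, the sequence $\mathbf u_{b-3}$ lies in a set of size $2^{N(\nu+\delta)}$. So Decoder 2 recovers $w_{22,b-3}$.

Neither decoder has used the states. Letting $N\to\infty$ and then $B\to\infty$ proves the proposition. ∎

## VI. Proof of the Converse (Theorem 1)

The next lemma serves both theorems. Assume either (2), or that the channel is symmetric with $0<m<n$. In both cases $X_k=(T_k,A_k)$. Put $\beta=\min(c_1,a_2)$ and $\gamma=c_1-\beta$. In the symmetric case this agrees with the earlier $\beta$.

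Write $T_1=(K,T)$, where $K$ has $\gamma$ levels and $T$ has $\beta$ levels. Then
$$Y_4=(Z,L),\qquad Z=T_2+K,\qquad L=A_2+T.$$
For a given code, put
$$N\theta_1=H(T_1^N|W_2,\mathbf S^N),\qquad N\theta_2=H(T_2^N|W_1,\mathbf S^N).$$
The Fano terms $\epsilon_N$ below vanish with the error probability.

**Lemma 2.** Every code gives a law (4), with $c=\beta$ and $p=p_2$, for which
$$\theta_1-\gamma\le\tau\le\theta_1,\qquad\eta\ge\theta_1-\gamma-p_2\beta,\tag{12}$$
$$N(\mu+\theta_1-\tau)\le H(Z^N|W_2),\tag{13}$$
$$N(R_2-\epsilon_N)\le I(W_2;Z^N)+N(a_2-\nu),\qquad I(W_2;Z^N)\le N\theta_2.\tag{14}$$

**Proof:** In this proof, $T[i]$ denotes $T$ at time $i$. Let
$$F_i=(W_2,T_1^{i-1},\mathbf S^{i-1}),\qquad Q_i=(F_i,K_i),\qquad V=Z^N.$$
Then $X_2^i$ is a function of $F_i$, and $(\mathbf S_i,\dots,\mathbf S_N)$ is independent of $(F_i,T_{1,i})$. Choose $i$ uniformly and set $Q=(i,Q_i)$, $T=T[i]$ and $S=S_{2,i}$. This law has the form (4).

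By the independence just noted,
$$N\theta_1=\sum_iH(T_{1,i}|F_i)=\sum_iH(K_i|F_i)+N\tau.\tag{15}$$
This gives the bounds on $\tau$. Next, $V$ is a function of $(W_2,\mathbf S^N,K^N,\tilde T^N)$. Hence
$$\begin{aligned}N\eta&\ge\sum_iH(T[i]\,|\,T^{i-1},W_2,\mathbf S^N,K^N,\tilde T^N)\\&=N\theta_1-H(K^N,\tilde T^N|W_2,\mathbf S^N)\\&\ge N(\theta_1-\gamma-p_2\beta).\end{aligned}$$

Since $V$ and $F_i$ determine $K_i$, the chain rule gives
$$H(V|W_2)=\sum_iI(V;T_{1,i},\mathbf S_i|F_i)\ge\sum_iH(K_i|F_i)+N\mu.$$
Together with (15), this is (13).

Both $A_{2,i}$ and $L^{i-1}$ are functions of $F_i$. Therefore
$$N\nu=\sum_iH(L_i|V,Q_i)\le H(L^N|V,W_2).$$
The first part of (14) now follows from Fano's inequality and
$$I(W_2;Y_4^N)\le I(W_2;V)+Na_2-H(L^N|V,W_2).$$
Finally, $I(W_2;V)\le I(W_2;V|W_1,\mathbf S^N)\le N\theta_2$, because $V$ is a function of $(W_1,\mathbf S^N,T_2^N)$. ∎

Under (2) we have $\gamma=0$ and $Z=T_2$. By (12), the lemma gives a triple $(\tau_1,\mu_1,\nu_1)\in\mathcal G(c_1,p_2)$ with $\tau_1=\theta_1$. Exchanging the users gives $(\tau_2,\mu_2,\nu_2)\in\mathcal G(c_2,p_1)$ with $\tau_2=\theta_2$.

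Put $r_k=I(W_k;T_k^N)/N$. For $\{k,l\}=\{1,2\}$, (13) and (14) give
$$R_k-\epsilon_N\le a_k+r_k-\nu_l,\qquad r_k\le\tau_k,\qquad r_k+\mu_l\le H(T_k^N)/N\le c_k.$$
Multiply triple $k$ by $r_k/\tau_k$, or by zero if $\tau_k=0$. This is allowed because $\mathcal G$ is convex and contains the origin. The scaled triples satisfy (6) for $(R_1-\epsilon_N,R_2-\epsilon_N)$. Compactness gives $\mathcal C\subseteq\mathcal R$. ∎

## VII. Proof of Theorem 2

For $m\ne n$, the linear map $(X_1,X_2)\mapsto(Y_3,Y_4)$ is invertible. Indeed, up to an exchange of the outputs, it is the identity plus a nilpotent map. The encoders can therefore add to the outputs any pair $(C_3,C_4)$ that both of them know, and can remove its effect from their feedback. In the schemes below that use this, $X_k'$ denotes the input before the addition.

In Subsections A–C we assume $0<m<n$, and put $a=n-m$ and $\gamma=m-\beta$.

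### A. The Function $\Lambda$

**Lemma 3.** $\Lambda(\beta,p)\ge\bar p\beta$, with equality if and only if $h(p)\le\bar p\beta$. Moreover, (8) holds.

**Proof:** For admissible $U$,
$$H(T|U)=\bar p\beta+I(T;\tilde T|U).$$
If $H(\tilde T)=h(p)+p\beta\le\beta$, then $U=\tilde T$ is admissible and gives equality. This covers $p\in\{0,1\}$.

Conversely, let $0<p<1$ and suppose $I(T;\tilde T|U)=0$. If some value $\tilde T=t\ne*$ has positive probability given $U=u$, conditional independence forces $T=t$ given $U=u$. Then $\tilde T=*$ is impossible given $u$, because $T$ is uniform given $(\tilde T,U)=(*,u)$. So $U$ determines $\tilde T$, and $h(p)+p\beta=I(U;\tilde T)\le\beta$.

Now let $p=1-\epsilon$ and $\alpha=1-2^{-\beta}$. Replacing $*$ by $0$ gives an admissible $U$ with $\Pr(U\ne T)=\alpha\epsilon$. By Fano's inequality,
$$\Lambda\le h(\alpha\epsilon)+\alpha\epsilon\beta.\tag{16}$$

For an optimal $U$ we have $\beta\ge I(U;T,S)=\beta-\Lambda+I(U,T;S)$. Let $E$ be the event that the best guess of $T$ from $U$ is wrong. Then $\Pr(E|S=0)=\alpha$. Also $\Pr(E)\le\Lambda$, since the entropy of a law is at least one minus its largest probability. With $D$ the binary divergence,
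$$\Lambda\ge I(1_E;S)\ge\epsilon D(\alpha\|\Pr(E))\ge\epsilon\,\big(\alpha\log(1/\Lambda)-1\big).$$
By (16), $\log(1/\Lambda)\ge(1-o(1))\log(1/\epsilon)$. This proves (8). ∎

### B. The Corner Point

Take codes whose rates tend to $(n,R_2)$ and whose error probability vanishes. Given $(W_1,\mathbf S^N)$, the sequences $Y_3^N$ and $T_2^N$ determine each other. Hence
$$N(n-\epsilon_N)\le I(W_1;Y_3^N|\mathbf S^N)\le N(n-\theta_2).$$
Also,
$$N(n-\epsilon_N)\le H(X_1^N|W_2,\mathbf S^N)\le N(\theta_1+a).$$
So $\theta_2\to0$ and $\theta_1\to m$.

By Lemmas 1 and 2, a limit point of $(\tau,\mu,\nu,\eta)$ is generated by a law (4) with
$$\tau=\beta,\qquad\eta\ge\bar p_2\beta,\qquad\mu\le\beta,\qquad R_2\le a-\nu.$$
The first condition makes $T$ uniform and independent of $Q$. With $U=(Q,V)$, the second gives $U\leftrightarrow\tilde T\leftrightarrow T$. Thus $\mu=I(U;\tilde T)$, and $\nu=H(T|U)\ge\Lambda(\beta,p_2)$.

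For achievability we use compress-and-forward, as in [10]. Let $X_1'$ be uncoded. Let $X_2'$ be zero on its top $m$ levels and a uniform codeword on the rest. Both encoders know the erased version of $T$, the lowest $\beta$ interfering levels of $X_1'$. They compress it with the optimal $U$, slightly time-shared with a constant so that the rate is below $\beta$.

In the next block they send the index as $C_4$, on the top $\beta$ levels of $Y_4$, which are otherwise zero. They take $C_3=0$. By the Markov lemma, the index confines $T^N$ to a set of about $2^{NH(T|U)}$ sequences. So Decoder 2 achieves any rate below $a-\Lambda(\beta,p_2)$, while Decoder 1 sees $X_1'$. This proves (c).

The point $(n,a-\bar p_2\beta)$ satisfies (1). Lemma 3 and symmetry therefore show that (7) is necessary in (a).

### C. The Remaining Vertices

Here $g_k=n$ and $e_k=n-\bar p_k\beta$. Define
$$P(s)=(n-s,\ a-\bar p_2\beta+2s),\qquad s^*=\min\{\bar p_2\beta,\ \gamma+p_1\beta\}.$$
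Each $P(s)$ meets the bound on $2R_1+R_2$ in (1), and $P(s^*)$ also meets the sum bound.

A point of $\mathcal C_{\rm KWD}$ with $R_1\ge n-s^*$ is dominated by $P(n-R_1)$, and the same holds with the users exchanged. Every other point is dominated by a point on the segment joining $P(s^*)$ to its counterpart for the exchanged users. Under (7), $P(0)\in\mathcal C$ by Subsection B. It remains to achieve $P(s^*)$.

Split each input into its top $\gamma$ levels, its next $\beta$ levels, and its lowest $a$ levels.

**Case 1: $\bar p_2\beta>\gamma$.** Put $\omega=\beta-\gamma\ge1$. Each user sends uncoded bits on its top $\gamma$ levels. These arrive cleanly at its own receiver. At the other receiver they hit the lowest $\gamma$ of the middle $\beta$ levels, which that receiver discards. What remains is the channel of Proposition 1 with $c_k=\beta$, $a_k=a$ and $d=\gamma$.

Put $\xi=\omega/\beta$, so that $p_2<\xi$. Let $T$ be uniform on its top $\omega$ levels and zero on the rest. Let $J$ be binary, with $J\ge S$ and $\Pr(J=1)=p_2/\xi$, and with $(J,S)$ independent of $T$. Set $V=T$ if $J=1$ and $V=*$ otherwise. Then $\tau=\omega$ and $\nu=\eta=\omega-p_2\beta$, so (5) holds. The description rate is $\mu_0(p_2)$, where
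$$\mu_0(p)=p\beta+h(p)-\frac p\xi\,h(\xi).$$

We claim that $\mu_0(p_2)\le\omega$. If $\gamma=0$, this is condition (7). If $\gamma\ge1$, it always holds. Indeed, $\mu_0$ is concave, $\mu_0(\xi)=\omega$, and
$$\mu_0'(\xi)=\frac{\omega-\log(1+\omega/\gamma)}{\xi}\ge0,$$
because $2^\omega\ge1+\omega$.

The triple $(p_2\beta,p_2\beta,0)$ can also be generated on the top $\omega$ levels. Since $\beta-s^*\in[p_2\beta,\omega]$, a mixture of the two triples has
$$\tau=\beta-s^*,\qquad\mu\le\tau,\qquad\nu=\tau-p_2\beta.$$
With $t=s^*-\gamma$, conditions (9) hold. The rates achieved are $(\gamma+a+\tau,\ \gamma+a+t-\nu)=P(s^*)$.

**Case 2: $\bar p_2\beta\le\gamma$.** Now $s^*=\bar p_2\beta$. If $\gamma=0$, then $p_2=1$, and $P(s^*)=P(0)$ is achievable by Subsection B. Otherwise $a=\beta$. In block $b$ send
$$X_1'=(\text{uncoded},\ \mathbf x_b(w_{10,b}),\ \text{uncoded}),\qquad X_2'=(\mathbf y_b(w_{20,b}),\ 0,\ \text{uncoded}).$$
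The codewords are uniform, with rates just below $p_2\beta$ and $s^*$ respectively. Encoder 2 decodes $w_{10,b}$ from its feedback. Take $C_3=0$, and let $C_4$ be a uniform codeword $\mathbf z_b(w_{10,b-1})$ on the top $\beta$ levels.

On its middle $\beta$ levels, Decoder 1 sees $\mathbf x_b$ plus $\min(\gamma,\beta)$ levels of $\mathbf y_b$. On its top $\beta$ levels, Decoder 2 sees $\mathbf z_b$ plus $\min(\gamma,\beta)$ levels of $\mathbf y_b$. Each decodes both indices, since $s^*\le\min(\gamma,\beta)$ and $p_2\beta+s^*=\beta$.

Decoder 1 then cancels $\mathbf y_b$. Decoder 2 cancels $\mathbf x_{b-1}$ from the lowest levels of the previous block. The rates achieved are $(n-s^*,\ a+s^*)=P(s^*)$.

This proves that (7) is sufficient in (a). If $\gamma\ge1$, we achieved $P(s^*)$ without using (7), which gives (b). If $\gamma=0$, then (2) holds and (b) follows from Remark 3.

### D. The Case $\beta=0$

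For $m=0$ there is no interference. For $m=n$, time sharing achieves (1).

Let $m>n$, and take a pair in $\mathcal C_{\rm KWD}$. Then $R_1+R_2\le m$, and we can split $R_k=R_{k0}+R_{kk}$ with $R_{kk}\le n$ and $R_{k0}\le p_l(m-n)$, where $l\ne k$. Reduce all positive rates slightly. With uniform codewords on the top $n$ and the lowest $m-n$ levels, send
$$X_k'=\big(\mathbf x_{k,b}(w_{k0,b},w_{kk,b}),\ \mathbf y_{k,b}(w_{k0,b})\big).$$
The other encoder decodes $w_{k0,b}$ from the unerased part of $\mathbf y_{k,b}$. Let $C_{k+2}$ be a uniform codeword for $w_{k0,b-1}$ on all $m$ levels. The last block carries no new messages.

Decoder 1 works backward. Knowing $w_{10,b}$, it decodes $(w_{10,b-1},w_{11,b},w_{20,b},w_{22,b})$ from block $b$. A wrong candidate changes the output by a uniform vector on

- $Nm$ bits, if $w_{10,b-1}$ or $w_{20,b}$ is wrong;
- $Nn$ bits, if the only error is in $w_{11,b}$, or the only error is in $w_{22,b}$;
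- $N\min(m,2n)$ bits, if exactly these last two are wrong.

In each case the rate conditions make the union bound vanish. Decoder 2 is symmetric. Hence $\mathcal C=\mathcal C_{\rm KWD}$, which completes the proof of Theorem 2. ∎

## References

[1] A. Zaidi, "Achievable regions for interference channels with generalized and intermittent feedback," arXiv:1409.1144, 2014.

[2] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[3] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] C. Suh and D. N. C. Tse, "Feedback capacity of the Gaussian interference channel to within 2 bits," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. Vahid, C. Suh, and A. S. Avestimehr, "Interference channels with rate-limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

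[6] V. Quintero, S. M. Perlaza, and J.-M. Gorce, "Noisy channel-output feedback capacity of the linear deterministic interference channel," arXiv:1502.04649, 2015.

[7] C. Karakus, I.-H. Wang, and S. Diggavi, "Interference channel with intermittent feedback," arXiv:1305.3265, 2013.

[8] C. Karakus, I.-H. Wang, and S. Diggavi, "Gaussian interference channel with intermittent feedback," arXiv:1408.4590, 2014.

[9] R. Kolte, A. Özgür, and H. Permuter, "Cooperative binning for semideterministic channels," arXiv:1508.05149, 2015.

[10] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," arXiv:0704.3591, 2007.

[11] W. Kang and S. Ulukus, "Capacity of a class of diamond channels," arXiv:0808.0948, 2008.

[12] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

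[13] Y. Gabbai and S. I. Bross, "Achievable rates for the discrete memoryless relay channel with partial feedback configurations," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[15] S. Mohajer, S. N. Diggavi, C. Fragouli, and D. N. C. Tse, "Approximate capacity of a class of Gaussian interference-relay networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[17] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
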